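\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cell}{\mathcal{C}}

\title{The minimax rate of stochastic strongly convex programming with nonconvex samples, up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimize a $\lambda$-strongly convex Lipschitz function on a compact convex subset of $\R^d$, given $n$ completely revealed i.i.d.\ sample functions. The samples need not be convex. Their gradients are unbiased and have variance at most $\sigma^2$ at each point. We show that the best suboptimality that can be guaranteed with probability $3/4$, uniformly over domains and Lipschitz constants, is $\sigma^2 d^{1/n}/(\lambda n)$ up to powers of $\ln(2d)$, for all $n$ and $d$. In particular, once $n\ge\ln d$, the error $O(\sigma^2\ln^2(2d)/(\lambda n))$ is attainable with no dependence on the Lipschitz constant, the smoothness or the diameter, although empirical risk minimization fails in this model. The result concerns samples only, and our estimator is not computationally efficient.
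\end{abstract}

\section{Problem Setting}

Let $\Gamma\subset\R^d$ be a known compact convex set of Euclidean diameter $D$. We want to approximate
\begin{equation}
w^*=\arg\min_{\Gamma} f,
\end{equation}
and we measure a point $y\in\Gamma$ by its suboptimality $S(y)=f(y)-f(w^*)$. The unknown $f$ is the mean of i.i.d.\ random functions $\tilde f_1,\ldots,\tilde f_n$. Each comes with a (sub)gradient field $\nabla\tilde f_i$, jointly measurable in the sample and the point. Writing $g(x)=\E[\nabla\tilde f_i(x)]$, we assume that for all $x,w\in\Gamma$:
\begin{subequations}\label{eq:model}
\begin{align}
\text{(strongly convex mean)}\quad & f(w)\ge f(x)+\langle g(x),w-x\rangle+\tfrac{\lambda}{2}\|w-x\|^2, \label{eq:sc}\\
\text{(variance)}\quad & \E\|\nabla\tilde f_i(x)-g(x)\|^2\le\sigma^2, \label{eq:var}\\
\text{(Lipschitz mean)}\quad & \|g(x)\|\le G. \label{eq:lip}
\end{align}
\end{subequations}
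The positive numbers $\lambda,\sigma,G$ are known, and $G$ may be arbitrarily larger than $\sigma$. An \emph{estimator} is any measurable, possibly randomized, rule that sees the $n$ samples completely and returns $y\in\Gamma$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

Cheng \cite{cheng} gave a method that takes one gradient from each sample and has expected error $2G^2/(\lambda(n+3))$ when $G$ bounds the sampled gradients. He compared it with the benchmark $\sigma^2/(2\lambda n)$, which he attributed to empirical risk minimization (ERM), and asked what further information about the samples would close the gap. When $\sigma\ll G$ this gap is unbounded.

However, his model, like \eqref{eq:model}, asks for convexity of the mean only, and then ERM does not reach the benchmark. To see this, take $d\ge3$ and $f=\frac\lambda2\|\cdot\|^2$ on the unit ball. Let a sample be $f$ plus a smooth bump of radius $\delta$, height $n\lambda$ and random sign, centered uniformly in the shell $\frac12\le\|x\|\le1$. As $\delta\to0$ the gradient variance is $O(\delta^{d-2})$, uniformly in $x$. Yet with probability tending to $1-2^{-n}$, ERM falls into a negative bump and has error at least $\lambda/32$.

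So the first question is whether \emph{any} use of the samples gives an error governed by $\sigma$ alone. Let $\mathcal M(n,d)$ be the infimum of those $t$ such that, for every $\Gamma\subset\R^d$ and every $G$, some estimator has $\Pr(S(y)\le t)\ge\frac34$ under all sample distributions satisfying \eqref{eq:model}. We prove that for all $n,d\ge1$,
\begin{equation}\label{eq:main}
\frac{c}{\ln^6(2d)}\cdot\frac{\sigma^2d^{1/n}}{\lambda n}\;\le\;\mathcal M(n,d)\;\le\;C\ln^2(2d)\cdot\frac{\sigma^2d^{1/n}}{\lambda n}.
\end{equation}
The upper bound is Corollary \ref{cor:upper} and the lower bound is Theorem \ref{thm:lower}.

\section{Algorithm}

Algorithm 1 is a long run of a first-order method on one fixed vector field $h$, with Gaussian noise added to every gradient. As in \cite{cheng}, it accumulates quadratic lower models of $f$. Without a prior it moves to the minimizer of their sum. With a prior $\pi$, which is a probability measure on $\Gamma$, it moves to the mean of the corresponding Gibbs measure.

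\medskip
\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm 1}: $\mathrm{Run}(h,\pi,B)$ with $M$ steps\\
\rule{\linewidth}{0.3mm}
\begin{algorithmic}
\STATE Receive a field $h:\Gamma\to\R^d$, a prior $\pi$ or the symbol $\varnothing$, and $B>0$
\STATE $\beta\gets B/M$, \ $P_0\gets0$; \ $\alpha_t\gets t$ if $\pi=\varnothing$, and $\alpha_t\gets1$ otherwise
\FOR{$t=1,\ldots,M$}
\IF{$\pi=\varnothing$}
\STATE $x_t\gets\arg\min_\Gamma P_{t-1}$ (a fixed point of $\Gamma$ when $t=1$)
\ELSE
\STATE $x_t\gets\int w\,e^{-\beta P_{t-1}(w)}\,d\pi(w)\,\big/\int e^{-\beta P_{t-1}(w)}\,d\pi(w)$
\ENDIF
\STATE $u_t\gets h(x_t)+\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,\frac\lambda\beta I_d)$
\STATE $p_t(\cdot)\gets\langle u_t,\cdot-x_t\rangle+\frac\lambda2\|\cdot-x_t\|^2$, \ $P_t\gets P_{t-1}+\alpha_tp_t$
\ENDFOR
\STATE Output $\bar x=\sum_t\alpha_tx_t\big/\sum_t\alpha_t$
\end{algorithmic}
\rule{\linewidth}{0.5mm}
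\medskip

If $h$ is an empirical gradient, such a run may overfit badly. Algorithm 2 therefore keeps only the \emph{law} of its output and uses that law as the prior for the next batch. The law need only give a small probability to good points. Each batch shrinks the logarithm of the inverse of this probability by a fixed factor.

\medskip
\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm 2}\\
\rule{\linewidth}{0.3mm}
\begin{algorithmic}
\STATE Receive $\tilde f_1,\ldots,\tilde f_n$, an integer $1\le J\le n$, and $0<\kappa\le1$
\STATE $b\gets\lfloor n/J\rfloor$, \ $a\gets\frac{\sigma^2}{2\lambda b}$, \ $r\gets(2d/\kappa)^{1/J}$, \ $\pi_0\gets\varnothing$
\STATE $K_j\gets2d/r^j$ and $B_j\gets K_j/a$ for $j=0,\ldots,J$
\STATE $M\gets\left\lceil\frac{G^2}{ar}\max\{2/\lambda,\;B_1D^2/8\}\right\rceil$
\FOR{$j=1,\ldots,J$}
\STATE $h_j\gets\frac1b\sum_{i=(j-1)b+1}^{jb}\nabla\tilde f_i$
\STATE $\pi_j\gets$ the law of the output of $\mathrm{Run}(h_j,\pi_{j-1},B_j)$, with the samples held fixed
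\ENDFOR
\STATE Output $y\sim\pi_J$
\end{algorithmic}
\rule{\linewidth}{0.5mm}
\medskip

The constants $G$ and $D$ affect only the number $M$ of inner steps, and inner steps cost no samples.

\section{Analysis}

We compare each run with an ideal run that uses the true field $g$. Write $\mathcal L(h,\pi,B)$ for the law of the output of Algorithm 1, $\rho(S)$ for $\int S\,d\rho$, and $\KL$ for relative entropy. The first lemma is the lower-model argument of \cite{cheng}, with the weights of \cite{lsb}.

\begin{lemma}\label{lem:first}
(Run without a prior) The law $\rho=\mathcal L(g,\varnothing,B)$ satisfies
\[
\rho(S)\le\frac{2d}{B}+\frac{2G^2}{\lambda M}.
\]
\end{lemma}

\begin{proof}
Let $A_t=t(t+1)/2$. The function $P_{t-1}$ is $\lambda A_{t-1}$-strongly convex and is minimized on $\Gamma$ at $x_t$. So for $w\in\Gamma$,
\[
P_t(w)\ge\min_\Gamma P_{t-1}+t\langle u_t,w-x_t\rangle+\frac{\lambda A_t}{2}\|w-x_t\|^2\ge\min_\Gamma P_{t-1}-\frac{\|u_t\|^2}{\lambda},
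\]
where we used $t^2\le2A_t$. Since $\E\|u_t\|^2\le G^2+d\lambda M/B$, we get $\E P_M(w^*)\ge-\frac M\lambda(G^2+d\lambda M/B)$. On the other hand, $\xi_t$ is independent of $x_t$, so \eqref{eq:sc} gives
\begin{equation}\label{eq:lowermodel}
\E\,p_t(w)\le S(w)-\E\,S(x_t)\qquad\text{for every fixed }w\in\Gamma.
\end{equation}
By Jensen's inequality $\E P_M(w^*)\le-A_M\E S(\bar x)$. Combine the two bounds and use $A_M\ge M^2/2$.
\end{proof}

With a prior, a relative entropy takes the place of the dimension. The reason is that the quadratic term of $p_t$ exactly cancels the moment generating function of the added noise.

\begin{lemma}\label{lem:gibbs}
(Run with a prior) For all probability measures $\pi,\rho$ on $\Gamma$, the law $\rho'=\mathcal L(g,\pi,B)$ satisfies
\[
\rho'(S)\le\rho(S)+\frac{\KL(\rho\|\pi)}{B}+\frac{BG^2D^2}{8M}.
\]
\end{lemma}

\begin{proof}
Let $Z_t=\int e^{-\beta P_t}d\pi$ and $d\nu_t=e^{-\beta P_{t-1}}d\pi/Z_{t-1}$, so that $x_t$ is the mean of $\nu_t$. For every vector $v$ we have $\E\,e^{-\beta\langle\xi_t,v\rangle}=e^{\beta\lambda\|v\|^2/2}$. Hence
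\[
\E[Z_t\mid\xi_1,\ldots,\xi_{t-1}]=Z_{t-1}\int e^{-\beta\langle g(x_t),w-x_t\rangle}\,d\nu_t(w)\le Z_{t-1}\,e^{\beta^2G^2D^2/8}.
\]
The inequality is Hoeffding's lemma: under $\nu_t$, the variable $\langle g(x_t),w-x_t\rangle$ has mean zero and lies in an interval of length $GD$. Since $Z_0=1$, we get $\E\ln Z_M\le B^2G^2D^2/(8M)$.

The Gibbs variational inequality gives $-\beta\int P_M\,d\rho\le\KL(\rho\|\pi)+\ln Z_M$. By \eqref{eq:lowermodel}, which also holds for this run, and by Jensen's inequality, the left side has expectation at least $B(\E S(\bar x)-\rho(S))$. Divide by $B$.
\end{proof}

Next we replace $g$ by a batch. The direction of the relative entropy matters here. It is an expectation along the ideal run, which is independent of the batch, so a pointwise variance bound suffices however often the batch is reused.

\begin{lemma}\label{lem:kl}
(Change of measure) Fix $B$ and $\pi$, possibly $\pi=\varnothing$. If $h$ is the average of $b$ independent sample fields, then for every $M$,
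\[
\E_h\,\KL\big(\mathcal L(g,\pi,B)\,\big\|\,\mathcal L(h,\pi,B)\big)\le\frac{\sigma^2B}{2\lambda b}.
\]
\end{lemma}

\begin{proof}
Fix $h$. In both runs $x_t$ is the same function of $u_1,\ldots,u_{t-1}$, and $\bar x$ is the same function of $u_1,\ldots,u_M$. Given the past, $u_t$ is Gaussian with covariance $\frac\lambda\beta I_d$ and mean $g(x_t)$ or $h(x_t)$ respectively. By data processing and the chain rule, the relative entropy is at most
\[
\frac{\beta}{2\lambda}\sum_{t=1}^M\E\|g(x_t)-h(x_t)\|^2,
\]
where $x_t$ follows the run that uses $g$. The law of this $x_t$ does not depend on $h$. By Tonelli's theorem and \eqref{eq:var}, each summand has expectation at most $\sigma^2/b$ over $h$. Finally $\beta M=B$.
\end{proof}

Thus one batch turns a relative entropy $K$ into any smaller $K'$, at a cost of about $\frac{\sigma^2}{2\lambda b}\cdot\frac{K}{K'}$ in suboptimality. The cost depends only on the ratio, which makes the step worth iterating.

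\begin{theorem}\label{thm:upper}
Assume \eqref{eq:model} and put
\[
\varepsilon=\frac{\sigma^2J}{\lambda\lfloor n/J\rfloor}\left(\frac{2d}{\kappa}\right)^{1/J}.
\]
The output of Algorithm 2 satisfies, for all $t>0$,
\[
\Pr(S(y)>t)\le\frac\varepsilon t+\sqrt{\frac\kappa2},\qquad
\E\,S(y)\le\varepsilon+\frac{G^2}{2\lambda}\sqrt{\frac\kappa2}.
\]
\end{theorem}

\begin{proof}
Define $\rho_j=\mathcal L(g,\pi_{j-1},B_j)$, the ideal run started from the algorithm's actual prior. The prior $\pi_{j-1}$ depends only on the first $j-1$ batches. Applying Lemma \ref{lem:kl} conditionally on them gives
\begin{equation}\label{eq:klj}
\E\,\KL(\rho_j\|\pi_j)\le aB_j=K_j.
\end{equation}
Since $B_j\le B_1$ for $j\ge1$, the choice of $M$ makes the last term in each of Lemmas \ref{lem:first} and \ref{lem:gibbs} at most $ar$. Lemma \ref{lem:first} gives $\rho_1(S)\le K_0/B_1+ar=2ar$. For $j\ge2$, hold all samples fixed and apply Lemma \ref{lem:gibbs} with $\pi=\pi_{j-1}$ and $\rho=\rho_{j-1}$. Taking expectations and using \eqref{eq:klj},
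\[
\E\,\rho_j(S)\le\E\,\rho_{j-1}(S)+\frac{K_{j-1}}{B_j}+ar=\E\,\rho_{j-1}(S)+2ar.
\]
Therefore $\E\,\rho_J(S)\le2Jar=\varepsilon$.

Because $K_J=\kappa$, Pinsker's and Jensen's inequalities bound the expected total variation distance between $\rho_J$ and $\pi_J$ by $\sqrt{\kappa/2}$. The first claim now follows from Markov's inequality under $\rho_J$. For the second, \eqref{eq:sc} and \eqref{eq:lip} give $0\le S\le G^2/(2\lambda)$ on $\Gamma$.
\end{proof}

\begin{corollary}\label{cor:upper}
Assume \eqref{eq:model}.
\begin{enumerate}
\item[(a)] With $\kappa=\frac1{32}$ and $J=\min\{n,\lceil\ln(64d)\rceil\}$, with probability at least $\frac34$,
\[
S(y)\le C\,\frac{\sigma^2d^{1/n}\ln^2(2d)}{\lambda n}.
\]
\item[(b)] With $\kappa=(1+nG^2/\sigma^2)^{-2}$ and $J=\lceil\ln(2d/\kappa)\rceil$, provided that $J\le n$, we have $\E\,S(y)\le6J^2\sigma^2/(\lambda n)$.
\end{enumerate}
\end{corollary}

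\begin{proof}
Since $\lfloor n/J\rfloor\ge n/(2J)$, we have $\varepsilon\le2rJ^2\sigma^2/(\lambda n)$. In (a), either $r\le e$ or $r=(64d)^{1/n}$, and we take $t=8\varepsilon$. In (b), $r\le e$, and the second term of the expectation bound is at most $\sigma^2/(2\lambda n)$.
\end{proof}

For comparison, methods that take one gradient per sample have worst-case error of order $G^2/(\lambda n)$, even without noise, once $d$ is polynomially large in $n$ \cite{ny}. The dimension-free analyses of ERM in \cite{ssss,foster,liutong} assume convex samples. Without that assumption, ERM can fail under every fixed regularizer \cite{kss}. For merely convex $f$, randomized smoothing leaves a term of order $GDd^{1/4}/n$ \cite{dbw}, and stochastic cutting planes use $\tilde O(d+d\sigma^2D^2/\epsilon^2)$ gradients for accuracy $\epsilon$ \cite{marsden}. We know of no earlier bound for nonconvex samples, under a variance assumption alone, that avoids both a power of $d$ and a power of the Lipschitz or smoothness constant.

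Several ingredients above have precedents. Exponential weights on quadratic surrogate losses are studied in \cite{hek}, and the Gaussian tilt in Lemma \ref{lem:gibbs} is that of stochastic localization \cite{eldan}. The chain rule for noisy gradient iterations is a standard route to generalization bounds \cite{pjl,negrea}, where the expectation is taken along the empirical run. Priors are updated from batch to batch in recursive PAC-Bayes bounds \cite{wu}.

\section{Lower Bound}

We now show that the factor $d^{1/n}$ is necessary. Each sample will reveal a hidden bit string except for a fraction $1/q$ of its bits, so that $n$ samples miss a fraction $q^{-n}$. Coordinates missed by every sample also underlie the example of \cite{ssss}. Our objective is Nesterov's quadratic chain \cite{nesterov}, built on directions whose sensitivity to the bits doubles from one link to the next. One sample then predicts the gradient at any fixed point with mean squared error about $1/q$, up to logarithms, while the last direction depends on the bits that all samples miss.

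Fix integers $n\ge1$ and $q\ge2$. Choose $T$ so that $N=2^T$ lies in $[25q^n,50q^n)$. For $\theta,\theta'\in\{0,1\}^N$, let $\Delta(\theta,\theta')$ be their Hamming distance. For each $t=1,\ldots,T$, take unit vectors $s_{t,0},s_{t,1}\in\R^2$ with inner product $e^{-2^t/N}$, and put $v_t(\theta)=\bigotimes_{i=1}^Ns_{t,\theta_i}$. Then
\begin{equation}\label{eq:kernel}
\langle v_t(\theta),v_t(\theta')\rangle=e^{-2^t\Delta(\theta,\theta')/N}=:\cos\omega_t,\qquad0\le\omega_t<\tfrac\pi2.
\end{equation}
For $\theta'\ne\theta$, define the unit vector $r_t(\theta,\theta')\perp v_t(\theta)$ by
\begin{equation}\label{eq:residual}
v_t(\theta')=\cos\omega_t\;v_t(\theta)+\sin\omega_t\;r_t(\theta,\theta').
\end{equation}

We next reduce the dimension. For each $t$, consider the spans of $v_t(\theta),v_t(\theta^1),\ldots,v_t(\theta^q)$, where the $\theta^l$ differ from $\theta$ on pairwise disjoint, possibly empty, sets. There are at most $(2q+2)^N$ such subspaces, each of dimension at most $q+1\le N$. On a fixed $k$-dimensional subspace, $k\le m$, a matrix with $m$ rows and i.i.d.\ $\mathcal N(0,1/m)$ entries has all singular values within $\sqrt{k/m}+\delta$ of $1$, except with probability $2e^{-m\delta^2/2}$ \cite[Theorem II.13]{ds}. By a union bound, for $m=\lceil CN\ln q\rceil$ there is a linear map $W_t$ into $\R^m$ such that
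\begin{equation}\label{eq:embed}
|\langle W_tu,W_tu'\rangle-\langle u,u'\rangle|\le0.01\,\|u\|\,\|u'\|
\end{equation}
whenever $u,u'$ lie in the same one of these subspaces.

Let $\bar v_t$ and $\bar r_t$ be the images of $v_t$ and $r_t$ under $W_t$, placed in the $t$-th block of $(\R^m)^T$. Write $x^{(t)}$ for the $t$-th block of $x$. The chain is
\[
\phi_\theta(x)=F\big(\langle\bar v_1(\theta),x\rangle,\ldots,\langle\bar v_T(\theta),x\rangle\big),\qquad F(z)=\frac12\sum_{t=1}^T(z_t-z_{t-1})^2,\quad z_0=1.
\]
It is a convex quadratic whose Hessian has norm at most $4.04$.

For $I\subset\{1,\ldots,N\}$, the \emph{cell} $\cell=\cell(\theta,I)$ consists of the strings that agree with $\theta$ outside $I$. A \emph{random cell of $\theta$} is obtained by putting each index in $I$ independently with probability $1/q$. For any cell $\cell$ with free set $I$ and any $\theta\in\cell$, define
\[
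Q_{\cell,\theta}(x)=\frac{|I|}{N}+\sum_{t=1}^T\;\max_{\theta'\in\cell\setminus\{\theta\}}\langle\bar r_t(\theta,\theta'),x\rangle^2,
\]
where an empty maximum is $0$. Since $\|\bar r_t\|^2\le1.01$ and the blocks are orthogonal,
\begin{equation}\label{eq:shift}
6\,Q_{\cell,\theta}(x)\le12\,Q_{\cell,\theta}(x')+13\,\|x-x'\|^2\qquad\text{for all }x,x'.
\end{equation}

\begin{lemma}\label{lem:small}
(A fixed point rarely sees the missing bits) For fixed $\theta$ and $x$, a random cell of $\theta$ satisfies $\E\,Q_{\cell,\theta}(x)\le(1+1.01\|x\|^2)/q$.
\end{lemma}

\begin{proof}
Give each index an independent uniform label in $\{1,\ldots,q\}$, and let $I_l$ be the set with label $l$. Each $I_l$ is distributed as $I$. Fix $t$. For every nonempty $I_l$, let $\theta^l$ attain the $t$-th maximum for the cell $\cell(\theta,I_l)$. For $l\ne l'$, disjointness gives $\Delta(\theta^l,\theta^{l'})=\Delta(\theta,\theta^l)+\Delta(\theta,\theta^{l'})$. By \eqref{eq:kernel} and \eqref{eq:residual}, the vectors $r_t(\theta,\theta^l)$ are therefore orthonormal. Then \eqref{eq:embed} gives $\sum_l\langle\bar r_t(\theta,\theta^l),x\rangle^2\le1.01\|x^{(t)}\|^2$. Summing over $t$,
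\[
\sum_{l=1}^qQ_{\cell(\theta,I_l),\theta}(x)\le1+1.01\|x\|^2.
\]
Take expectations and divide by $q$.
\end{proof}

\begin{lemma}\label{lem:agree}
(Agreement inside a cell) For all $\theta,\theta'\in\cell$ and all $x$,
\[
|\phi_\theta(x)-\phi_{\theta'}(x)|\le6\,Q_{\cell,\theta}(x)+6\,Q_{\cell,\theta'}(x).
\]
\end{lemma}

\begin{proof}
Assume $\theta\ne\theta'$ and put $\tau_t=\tan(\omega_t/2)$. By \eqref{eq:kernel}, $\tau_t^2=\tanh(2^{t-1}\Delta(\theta,\theta')/N)$. Since $\tanh$ is increasing and concave on $[0,\infty)$,
\begin{equation}\label{eq:tau}
\tau_t\le\tau_{t+1}\le\sqrt2\,\tau_t,\qquad\tau_1^2\le|I|/N.
\end{equation}
Let $z_t,z_t',\zeta_t,\zeta_t'$ be the inner products of $x$ with $\bar v_t(\theta)$, $\bar v_t(\theta')$, $\bar r_t(\theta,\theta')$, $\bar r_t(\theta',\theta)$ respectively. Subtracting and adding \eqref{eq:residual} and its version with $\theta,\theta'$ exchanged, we get
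\[
z_t'-z_t=\tau_t(\zeta_t-\zeta_t'),\qquad\tau_t(z_t+z_t')=\zeta_t+\zeta_t'.
\]
Put $e_t=|\zeta_t|+|\zeta'_t|$ for $1\le t\le T$, with $e_0=\tau_1$ and $e_{T+1}=0$. Let $w=(z+z')/2$, with $w_0=1$ and $w_{T+1}=0$. For $1\le t\le T$ we have $\tau_t|w_t|\le e_t/2$ and $|\partial_tF(w)|\le|w_{t-1}|+2|w_t|+|w_{t+1}|$. So \eqref{eq:tau} gives $\tau_t|\partial_tF(w)|\le e_{t-1}+e_t+e_{t+1}$. As $F$ is quadratic,
\[
|F(z')-F(z)|=|\langle\nabla F(w),z'-z\rangle|\le\sum_{t=1}^Te_t(e_{t-1}+e_t+e_{t+1})\le3\sum_{t=0}^Te_t^2.
\]
Finally, $\sum_{t=0}^Te_t^2\le2Q_{\cell,\theta}(x)+2Q_{\cell,\theta'}(x)$.
\end{proof}

This agreement lets one function imitate all members of a cell at once. We use a sup-convolution, as in Lasry--Lions regularization \cite{ll}. From now on $\Gamma=\{x:\|x^{(t)}\|\le2\text{ for all }t\}$.

\begin{lemma}\label{lem:sample}
(One function per cell) There are $C^\infty$ functions $H_\cell$, depending only on the cell, such that for every $\theta$ and $x\in\Gamma$, a random cell of $\theta$ satisfies
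\[
\E\|\nabla H_\cell(x)-\nabla\phi_\theta(x)\|^2\le V:=CT/q.
\]
\end{lemma}

\begin{proof}
Define
\[
U(x)=\sup_{\theta'\in\cell,\;x'}\big\{\phi_{\theta'}(x)-12\,Q_{\cell,\theta'}(x')-13\|x-x'\|^2\big\}.
\]
For every $\theta\in\cell$,
\[
\phi_\theta(x)-12\,Q_{\cell,\theta}(x)\le U(x)\le\phi_\theta(x)+6\,Q_{\cell,\theta}(x).
\]
The left inequality is the choice $\theta'=\theta$, $x'=x$. The right one follows from \eqref{eq:shift} and Lemma \ref{lem:agree}.

The function $U+13\|\cdot\|^2$ is a finite-valued supremum of convex functions. So $U$ is locally Lipschitz and differentiable almost everywhere. At a point $x$ of differentiability, writing $Q=Q_{\cell,\theta}(x)$, we have for all $u$:
\begin{align*}
\text{(by convexity)}\quad U(x+u)&\ge\phi_\theta(x)-12Q+\langle\nabla U(x),u\rangle-13\|u\|^2,\\
\text{(by \eqref{eq:shift})}\quad U(x+u)&\le\phi_\theta(x)+\langle\nabla\phi_\theta(x),u\rangle+2.02\|u\|^2+12Q+13\|u\|^2.
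\end{align*}
Hence $\langle\nabla U(x)-\nabla\phi_\theta(x),u\rangle\le24Q+29\|u\|^2$. Optimizing over $u$ gives $\|\nabla U(x)-\nabla\phi_\theta(x)\|^2\le2784\,Q$.

Let $H_\cell$ be the convolution of $U$ with a fixed smooth symmetric probability density supported in the unit ball. This convolution leaves the affine field $\nabla\phi_\theta$ unchanged. Now apply Jensen's inequality, and Lemma \ref{lem:small} at points of norm at most $2\sqrt T+1$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $n,d\ge1$ and $\lambda,\sigma>0$, there are a domain $\Gamma\subset\R^d$, a constant $G$, and a finite family of distributions of $C^\infty$ samples satisfying \eqref{eq:model}, with the following property. For every estimator, some member of the family has
\[
\Pr\left(S(y)\ge\frac{c\,\sigma^2d^{1/n}}{\lambda n\ln^6(2d)}\right)>\frac12.
\]
\end{theorem}

\begin{proof}
\emph{The samples.} Put $\gamma=1/(10n)$, $\lambda_0=1/(16T^2)$ and $f_\theta=\phi_\theta+\frac{\lambda_0}2\|\cdot\|^2$. With probability $1-\gamma$, a sample is $H_\cell+\frac{\lambda_0}2\|\cdot\|^2$ for a random cell of $\theta$. With probability $\gamma$, it is the correcting function
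\[
f_\theta+\frac{1-\gamma}{\gamma}\big(\phi_\theta-\E H_\cell\big).
\]
The mean is exactly $f_\theta$. By Lemma \ref{lem:sample} and Jensen's inequality, the gradient variance on $\Gamma$ is at most
\[
(1-\gamma)V+\frac{(1-\gamma)^2}{\gamma}V\le\frac V\gamma=:\sigma_0^2=\frac{CnT}{q}.
\]
Condition \eqref{eq:lip} holds for some $G$, because the family is finite and $\Gamma$ is compact.

\emph{A good point must find the last direction.} The point $\sum_t\bar v_t(\theta)/\|\bar v_t(\theta)\|^2$ lies in $\Gamma$, has squared norm at most $2T$, and makes $\phi_\theta$ zero. So $\min_\Gamma f_\theta\le1/(16T)$. If $\langle\bar v_T(\theta),y\rangle\le\frac12$, then $\phi_\theta(y)\ge1/(8T)$ by the Cauchy--Schwarz inequality, and therefore $S(y)\ge1/(16T)$.

\emph{The last direction is hidden.} Draw $\theta$ uniformly, and draw $n$ independent random cells of $\theta$. Let $y'$ be the estimator's output on the corresponding uncorrected samples. We can couple $y'$ with the actual output $y$ so that $\Pr(y\ne y')\le n\gamma=0.1$.

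Given the cells, $\theta$ is uniform on their intersection and is independent of $y'$. Let $\Sigma$ be the conditional expectation of $\bar v_T(\theta)\bar v_T(\theta)^\top$, and let $\theta'$ be a conditionally independent copy of $\theta$. Unconditionally, $\Delta=\Delta(\theta,\theta')$ is binomial with parameters $N$ and $q^{-n}/2$. So
\[
\E\,e^{-2\Delta}\le\exp\big(-\tfrac{25}2(1-e^{-2})\big)<10^{-4}.
\]
We bound the operator norm by the Frobenius norm, and use \eqref{eq:kernel} and \eqref{eq:embed} with $2^T=N$:
\[
\E\|\Sigma\|\le\big(\E\langle\bar v_T(\theta),\bar v_T(\theta')\rangle^2\big)^{1/2}\le0.01+\big(\E\,e^{-2\Delta}\big)^{1/2}\le0.02.
\]
The last block of $y'$ has norm at most $2$, so $\E\langle\bar v_T(\theta),y'\rangle^2\le0.08$. By Markov's inequality this inner product exceeds $\frac12$ with probability at most $0.32$. Hence, for some $\theta$, with probability at least $0.58$,
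\begin{equation}\label{eq:ratio}
S(y)\ge\frac1{16T}\ge\frac{cq}{nT^4}\cdot\frac{\sigma_0^2}{\lambda_0}.
\end{equation}
Rescaling arguments and values turns $(\lambda_0,\sigma_0)$ into any $(\lambda,\sigma)$ and preserves $\lambda S/\sigma^2$.

\emph{The choice of $q$.} The construction has dimension $Tm\le C_0\,q^n\ln^2(q^n)$ for an absolute constant $C_0\ge3$. Put
\[
q=\left\lfloor\left(\frac{d}{C_0\ln^2(2d)}\right)^{1/n}\right\rfloor.
\]
If $q\ge2$, the construction fits in $\R^d$ after padding $\Gamma$ with zero coordinates. Moreover $T\le C\ln(2d)$ and $q\ge d^{1/n}/(2C_0\ln^2(2d))$, so \eqref{eq:ratio} gives the claim.

If $q<2$, then $d^{1/n}\le2C_0\ln^2(2d)$, and the classical bound $c\sigma^2/(\lambda n)$ suffices. To obtain it, let $\mu\in\{0,\pm\sigma\sqrt\gamma\}$ and work on the interval $|x|\le\sigma\sqrt\gamma/\lambda$. A sample is $\frac\lambda2x^2-\mu x/\gamma$ with probability $\gamma$, and $\frac\lambda2x^2$ otherwise. With probability at least $0.9$, all samples are of the second kind. Any point is closer than $\sigma\sqrt\gamma/(2\lambda)$ to at most one of the three minimizers $\mu/\lambda$. So for some $\mu$ we have $S(y)\ge\sigma^2/(80\lambda n)$ with probability at least $0.6$.
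\end{proof}

This completes the proof of \eqref{eq:main}. The same arguments settle the merely convex case.

\begin{corollary}\label{cor:convex}
Define $\mathcal M_0(n,d)$ like $\mathcal M(n,d)$, but with $\lambda=0$ in \eqref{eq:sc} and with domains of diameter at most $D$. Then
\[
\frac{c}{\ln^3(2d)}\cdot\frac{\sigma D\,d^{1/(2n)}}{\sqrt n}\le\mathcal M_0(n,d)\le C\ln(2d)\cdot\frac{\sigma D\,d^{1/(2n)}}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
For the upper bound, fix $x_0\in\Gamma$ and add $\frac\lambda2\|\cdot-x_0\|^2$ to every sample. This changes suboptimality by at most $\lambda D^2/2$. Apply Corollary \ref{cor:upper}(a) and optimize over $\lambda$.

For the lower bound, rescale the instances of Theorem \ref{thm:lower} to the given $(\sigma,D)$, which preserves $S/(\sigma D)$. The chain has diameter $4\sqrt T$, so on it this ratio is at least $c\sqrt{q/n}/T^2$ with probability greater than $\frac12$. On the interval the corresponding ratio is $c/\sqrt n$. Use the same choice of $q$.
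\end{proof}

\section{High Probability Bound}

The confidence in Corollary \ref{cor:upper}(a) can be raised by repetition and a median-of-means comparison \cite{ny}. Since we see whole fields, the comparison does not bring back any dependence on $G$.

\begin{corollary}\label{cor:hp}
Assume \eqref{eq:model}, $0<\eta\le\frac12$ and $n\ge C\ln(2d)\ln(1/\eta)$. There is an estimator that satisfies, with probability at least $1-\eta$,
\[
S(y)\le C\,\frac{\sigma^2\ln^2(2d)\ln(1/\eta)}{\lambda n}.
\]
\end{corollary}

\begin{proof}
Let $k=O(\ln(1/\eta))$ be the least positive odd integer with $(k^2+1)2^{-k}\le\eta$. Form $2k$ groups of $n'=\lfloor n/(2k)\rfloor\ge\ln(2d)$ samples. Apply Corollary \ref{cor:upper}(a) to each of the first $k$ groups to get $y_1,\ldots,y_k$. Except with probability $4^{-k}$,
\[
S^\circ:=\min_iS(y_i)\le C\sigma^2\ln^2(2d)/(\lambda n').
\]

Condition on these points. If $h$ is the average field of one of the remaining groups, then
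\[
\int_0^1\langle h(y_j+s(y_i-y_j)),\,y_i-y_j\rangle\,ds
\]
has mean $S(y_i)-S(y_j)$ and variance at most $\sigma^2\|y_i-y_j\|^2/n'$. By Chebyshev's inequality its error exceeds $4\sigma\|y_i-y_j\|/\sqrt{n'}$ with probability at most $\frac1{16}$. The median $m_{ij}$ over the $k$ groups has such an error with probability at most $2^k16^{-k/2}=2^{-k}$.

Put $\delta=64\sigma^2/(\lambda n')$. Except with probability $k^22^{-k}$, all pairs satisfy
\[
|m_{ij}-S(y_i)+S(y_j)|\le\frac\lambda{16}\|y_i-y_j\|^2+\delta\le\frac{S(y_i)+S(y_j)}4+\delta,
\]
where we used $\frac\lambda2\|x-w^*\|^2\le S(x)$. Output the point $y=y_i$ that minimizes $\max_jm_{ij}$. For the best candidate this maximum is at most $S^\circ/2+\delta$. Comparing $y$ with the best candidate gives $\frac34S(y)-\frac54S^\circ-\delta\le S^\circ/2+\delta$, so $S(y)\le3(S^\circ+\delta)$.
\end{proof}

Foster et al.\ \cite{foster} showed that, for convex samples, finding a small gradient needs a number of samples only polylogarithmic in the smoothness. They asked whether sample convexity can be removed from their ERM analysis. If Corollary \ref{cor:hp} replaces ERM in the recursive regularization of \cite{az,foster}, it can be removed at the price of further logarithms.

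\begin{corollary}
Let $f$ be convex on $\R^d$, with $L$-Lipschitz gradient and a minimizer of norm at most $R$, where $L$ and $R$ are known. Suppose that $g=\nabla f$ and that \eqref{eq:var} holds on $\R^d$. For $0<\epsilon\le LR$ and $0<\eta\le\frac12$, put $\ell=\lceil\log_2(2LR/\epsilon)\rceil$. Then
\[
C\,\ell\left(1+\frac{\ell^2\sigma^2}{\epsilon^2}\right)\ln^2(2d)\,\ln\frac{2\ell}{\eta}
\]
samples suffice to find $y$ with $\|\nabla f(y)\|\le\epsilon$ with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
Put $\lambda_j=2^j\epsilon/(2R)$, $\delta=\epsilon/(4\ell+4)$ and $f_0=f+\frac{\lambda_0}2\|\cdot\|^2$. For $j=0,\ldots,\ell$, obtain $y_j$ by applying Corollary \ref{cor:hp} to $f_j$ on the ball of radius $2R$, with a fresh equal share of the samples and failure probability $\eta/(2\ell)$. Then set $f_{j+1}=f_j+\frac{\lambda_j}2\|\cdot-y_j\|^2$.

The function $f_j$ is $\lambda_j$-strongly convex. Let $w_j$ be its minimizer on $\R^d$. If $w_j$ lies in the ball, a successful call gives $\|y_j-w_j\|\le\delta/\lambda_j$. In that case
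\[
\|w_{j+1}-w_j\|\le\|\nabla f_{j+1}(w_j)\|/\lambda_{j+1}\le\delta/\lambda_{j+1}.
\]
Suppose all calls succeed. Since $\|w_0\|\le R$, induction gives $\|w_j\|\le R+\delta/\lambda_0\le2R$ for all $j\le\ell$. It also gives $\|w_\ell-y_j\|\le2\delta/\lambda_j$. From $\nabla f_\ell(w_\ell)=0$ we get $\|\nabla f(w_\ell)\|\le\lambda_0R+(2\ell+1)\delta$. Finally $\lambda_\ell\ge L$, so $\|\nabla f(y_\ell)\|\le\lambda_0R+(2\ell+2)\delta=\epsilon$.
\end{proof}

\section{Discussion}

Equation \eqref{eq:main} determines, up to powers of $\ln(2d)$, what complete knowledge of the samples is worth when only their mean is convex and the Lipschitz constant is unrestricted. No dimension-free bound of order $\sigma^2/(\lambda n)$ holds in this model. As $d\to\infty$, that benchmark is attainable up to powers of $\ln d$ exactly when $n=\Omega(\ln d/\ln\ln d)$. So the obstruction disappears after very few samples, even in very high dimension.

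Two questions remain. The first is the exact logarithmic factor. We have not shown that any such factor is necessary once $n\ge\ln d$.

The second is the cost of using the information. Algorithm 2 integrates over whole output laws, so it reads each sample at infinitely many points. It gives no bound on the number of gradient queries, and in particular it does not address the query problem posed in \cite{marsden}. With $J=1$ a single run is enough, but the bound then carries a factor $d$. We do not know whether polynomially many gradients per sample can attain the rate \eqref{eq:main}. This is the main part of the question in \cite{cheng} that is still open.

\begin{thebibliography}{99}

\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{cheng} P. Cheng. Step size adaptation in first-order method for stochastic strongly convex programming. arXiv preprint, October 2011.

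\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem{dbw} J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.}, 22(2), 2012.

\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019. arXiv:1902.04686.

\bibitem{hek} D. van der Hoeven, T. van Erven and W. Kot{\l}owski. The many faces of exponential weights in online learning. \emph{COLT}, 2018.

\bibitem{kss} S. Kale, A. Sekhari and K. Sridharan. SGD: the role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074, 2021.

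\bibitem{lsb} S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem{ll} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.

\bibitem{liutong} H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

\bibitem{marsden} A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

\bibitem{negrea} J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. \emph{NeurIPS}, 2019.

\bibitem{ny} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

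\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{pjl} A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. \emph{ISIT}, 2018.

\bibitem{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.

\bibitem{wu} Y.-S. Wu, Y. Zhang, B.-E. Ch\'erief-Abdellatif and Y. Seldin. Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. \emph{NeurIPS}, 2024.

\end{thebibliography}

\end{document}
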